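\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hb}{\overline{H}}

\title{How much branching a network of bistable cells can have\\ and still propagate firing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Excitable cells joined by gap junctions can make each other fire, but each cell loses current to the neighbors it has to excite. Munro Krull and B\"orgers described this trade-off for a regular tree with equal junctions, treating each cell's downstream neighbors as held at rest. We consider general networks of identical bistable cells without recovery currents, triggered by clamping finitely many cells. Loops and unequal junctions are allowed, and no cell is held at rest. Suppose that each cell has total upstream conductance at most $g$ and total downstream conductance at least $kg$, with $k>1$. We find a continuous function $K$, given by a one-dimensional variational problem, such that for $k>K(g)$ only finitely many cells fire in \emph{every} such network, while for $k<K(g)$ all cells fire in \emph{some} such network. For the cubic firing current with threshold $v_T\to0$, the maximum of $K$ is asymptotic to $1.313\ldots/v_T$. In a tree directed away from its root, propagation requires $k<1/v_T$.
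\end{abstract}

\section{Introduction}

In the heart and in parts of the nervous system, action potentials travel from cell to cell through gap junctions. The junctions that deliver current to a cell also drain it into the cells farther on. Propagation can therefore fail when coupling is too weak \cite{Keener}, and also when it is too strong: in cardiac tissue that widens abruptly, partial uncoupling can restore conduction \cite{Rohr}.

Munro Krull and B\"orgers \cite{MKB} explained this using a tree in which each cell has a cubic firing current, one upstream neighbor and $k$ downstream neighbors, and each junction has conductance $g$. They assumed that a cell behaves as if its downstream neighbors stayed at rest, which reduces propagation to the iteration of a scalar map. Their Theorem 3.2 says that propagation persists in a region $k\le k_{\rm prop}(g)$, where $k_{\rm prop}$ is continuous and largest at an intermediate conductance. They named heterogeneous connections, and a fuller account of downstream cells, as directions for further work.

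The fully coupled regular tree has been studied as well. Kouvaris, Kori and Mikhailov \cite{KKM} found spreading, pinned and retreating fronts by approximation and simulation. Hupkes, Juki\'c, Stehl\'ik and \v Sv\'igler \cite{HJSS} proved sufficient conditions for each of these behaviors. Later work gives asymptotics for strong coupling \cite{HJ}, exact formulas for a piecewise linear current \cite{Stehlik}, and sufficient conditions for trees whose layers repeat periodically \cite{HSSY}. All of these theorems concern networks that collapse, by symmetry, to a chain.

Here we determine the region of persistent propagation without assuming a tree, equal junctions, resting downstream cells, or a cubic current. We keep identical bistable cells and the two numbers $g$ and $k$: a cell's upstream conductances add up to at most $g$, and its downstream conductances to at least $kg$, where $k>1$. Our main result, Theorem \ref{thm:main}, gives a curve $k=K(g)$ above which no such network propagates from finitely many clamped cells, and below which some network does. We do not decide what happens on the curve. For the cubic current we show that $K>k_{\rm prop}$ wherever $k_{\rm prop}>1$, and we find the asymptotics of $K$ for strong coupling and for low threshold. When the threshold is low, the best networks tolerate a value of $k$ about $31\%$ above the upper bound $1/v_T$ for rooted trees.

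Several of our tools come from other problems. Flattening the non-monotone part of a current--voltage curve is used for nonlocal fronts on the line by Bates, Fife, Ren and Wang \cite{BFRW}; see also \cite{AFSS}. That spreading out connections can move a dynamical threshold up to an energetic one is known in coding theory as threshold saturation \cite{KRU,YJNP}, and this idea guides our construction. Potential and perimeter arguments limit the spread of two-state contagion on graphs \cite{BPP,Morris}. Our calibrations are a form of the effective potentials of \cite{CG}, and obtaining subsolutions by minimizing on a bounded domain is classical \cite{BL}.

\section{A single cell with rising input}

\subsection{Model of a single cell}

An isolated cell obeys $dv/dt=F(v)$. Throughout, $F\in C^1[0,1]$, $0<v_T<1$, and
\begin{equation}\label{eq:F}
F(0)=F(1)=0,\quad F<0\text{ on }(0,v_T),\quad F>0\text{ on }(v_T,1),\quad F'(0)<0,\quad \int_0^1F>0.
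\end{equation}
The example studied in \cite{MKB} is
\begin{equation}\label{eq:cubic}
F(v)=v(v-v_T)(1-v),\qquad 0<v_T<1/2.
\end{equation}
Now give the cell junctions of total conductance $D$. Its \emph{input} $I$ is the sum of its neighbors' voltages, weighted by the conductances. Then
\begin{equation}\label{eq:cell}
\frac{dv}{dt}=I-H_D(v),\qquad H_D(v)=Dv-F(v).
\end{equation}

\subsection{The input needed to reach a voltage}

To rise from rest to $v$, the cell must pass every lower voltage. This suggests the definitions
\[
\Hb_D(v)=\max_{0\le u\le v}H_D(u),\qquad \Phi_D(v)=\int_0^v\Hb_D(u)\,du,\qquad W_D(v)=\Phi_D(v)-\frac D2v^2 .
\]
Since $\Hb_D$ is continuous and nondecreasing, $\Phi_D$ is $C^1$ and convex.

\begin{definition}
A voltage $w$ is a \emph{record} if $H_D(w)=\Hb_D(w)$. We write $\ell(v)$ for the largest maximizer of $H_D$ on $[0,v]$, and set $J_D(v)=\int_0^v(u-\ell(u))\,du$.
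\end{definition}

On each maximal interval of non-records, $\Hb_D$ is constant and $\Phi_D$ is affine. Each endpoint of such an interval is a record or equals $1$.

\begin{proposition}\label{prop:cell}
\leavevmode
\begin{itemize}
\item[(a)] If $v$ solves \eqref{eq:cell} with $v(0)=0$, and $v$ and $I$ are nondecreasing in $t$, then $I(t)\ge\Hb_D(v(t))$.
\item[(b)] $W_D(v)\ge-\int_0^vF$, with equality if $D\ge\max F'$. Also $|W_D(v)|\le\frac12v^2\max|F'|$.
\item[(c)] If $D\le D'$, then $0\le W_D(v)-W_{D'}(v)\le(D'-D)J_D(v)\le\frac12(D'-D)v^2$.
\item[(d)] If $w$ is a record or $w=1$, then $J_D(u)-J_D(w)\le\frac12(u-w)^2$ for all $u\in[0,1]$.
\end{itemize}
\end{proposition}

\begin{proof}
Each $u\in[0,v(t)]$ equals $v(s)$ for some $s\le t$, and $H_D(u)\le I(s)\le I(t)$. This is (a). Parts (b) and (c) follow by integrating
\begin{equation}\label{eq:Wprime}
W_D'(v)=\max_{0\le u\le v}\big[-F(u)-D(v-u)\big].
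\end{equation}
For the middle inequality in (c), take $u=\ell(v)$, defined using $D$, in the formula for $W_{D'}'(v)$. Part (d) is clear for $u\le w$, since $J_D$ is nondecreasing. If $u>w$, then $w$ is a record, so $\ell(s)\ge w$ for $s\ge w$ and $J_D(u)-J_D(w)\le\int_w^u(s-w)\,ds$.
\end{proof}

\section{Propagation through a network}

\subsection{Model}

A \emph{network} consists of countably many cells, each with finitely many junctions, and a finite set $S$ of \emph{trigger cells}. Each junction joins two different cells and is given a direction. We write $g_{xy}\ge0$ for the conductance directed from $x$ to $y$. The directions serve only for bookkeeping, and current flows both ways. The upstream, downstream and total conductances of $x$ are
\[
p_x=\sum_yg_{yx},\qquad q_x=\sum_yg_{xy},\qquad D_x=p_x+q_x,
\]
and we assume $\sup_xD_x<\infty$. Trigger cells are clamped at voltage $1$. The others obey
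\begin{equation}\label{eq:net}
\frac{dv_x}{dt}=F(v_x)+\sum_y(g_{xy}+g_{yx})(v_y-v_x),\qquad v_x(0)=0 .
\end{equation}
We write $g_S$ for the total conductance between $S$ and the other cells. Merging $S$ into a single trigger cell would not change \eqref{eq:net}.

Equation \eqref{eq:net} is a cooperative system in $\ell^\infty$, and its initial state is a subsolution. By the comparison principle, its unique solution stays in $[0,1]$ and is nondecreasing in $t$. The limits $v_x^\infty=\lim_{t\to\infty}v_x(t)$ form an equilibrium.

\begin{definition}
A network has \emph{type} $(g,k)$ if $p_x\le g$ and $q_x\ge kg$ for all $x\notin S$. It has \emph{exact type} $(g,k)$ if these are all equalities. It is \emph{ordered} if its cells can be numbered $1,2,\ldots$ so that every junction is directed toward the higher number.
\end{definition}

\begin{definition}
Cell $x$ \emph{fires} if $v_x^\infty>v_T$. Propagation is \emph{persistent} if infinitely many cells fire, and \emph{complete} if in addition $v_x^\infty=1$ for all $x$.
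\end{definition}

The tree of \cite{MKB} is an ordered network of exact type $(g,k)$.

\subsection{An energy for the chain}

Let $g>0$, $k\ge1$ and $D=g(k+1)$. For a sequence $z=(z_j)_{j\in\mathbb Z}$ in $[0,1]$ with $\sum k^jz_j^2<\infty$, set
\begin{equation}\label{eq:E}
\E_{g,k}(z)=\sum_jk^j\Big[\frac g2(z_{j-1}-z_j)^2+W_D(z_j)\Big]=\sum_jk^j\big[\Phi_D(z_j)-gz_{j-1}z_j\big].
\end{equation}
This is the usual energy of the collapsed tree, with $W_D$ in place of $-\int F$.

\begin{definition}
The pair $(g,k)$ is \emph{resistant} if $\E_{g,k}(z)\ge0$ for all $z$. We define
\[
K(g)=\inf\{k\ge1:\ (g,k)\text{ is resistant}\}.
\]
\end{definition}

By truncation and Proposition \ref{prop:cell}(b), it is enough to test finitely supported $z$. One sufficient condition for resistance is that, for some $\beta$,
\begin{equation}\label{eq:quad}
gvw+\beta w^2\le\Phi_D(w)+\beta v^2/k\qquad\text{for all }v,w\in[0,1].
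\end{equation}
To see this, put $v=z_{j-1}$ and $w=z_j$, multiply by $k^j$, and sum.

To pass from the chain to a general network, we need a condition of this local kind that is also necessary. We call a pair of functions $A,B:[0,1]\to\mathbb R$ a \emph{calibration} if $A(0)=B(0)=0$ and
\begin{equation}\label{eq:cal}
A(u)-B(w)\le\tfrac12(u-w)^2\qquad\text{for all }u,w\in[0,1].
\end{equation}

\begin{proposition}\label{prop:cal}
Let $g>0$, $k\ge1$ and $D=g(k+1)$.
\begin{itemize}
\item[(a)] If some calibration satisfies $kgA-gB+W_D\ge0$, then $(g,k)$ is resistant.
\item[(b)] If $(g,k)$ is resistant, there is a calibration with $0\le A(v)\le B(v)\le Cv^2$ for some $C$, such that
\begin{equation}\label{eq:coercive}
qA(v)-pB(v)+W_{p+q}(v)\ge c\,(q-kg)\,v^2
\end{equation}
for all $v\in[0,1]$, $0\le p\le g$ and $q\ge kg$. Here $c>0$ depends only on $F$ and $g$.
\end{itemize}
\end{proposition}

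\begin{proof}
For finitely supported $z$, \eqref{eq:cal} gives $\E_{g,k}(z)\ge\sum k^j(kgA-gB+W_D)(z_j)$. This proves (a).

For (b), write $W=W_D$ and $J=J_D$. For a finitely supported sequence $z=(z_0,z_1,\ldots)$ in $[0,1]$, let
\[
t_n=\sum_{j>n}k^{j-n-1}\Big[\frac12(z_{j-1}-z_j)^2+\frac{W(z_j)}g\Big],
\]
so that
\begin{equation}\label{eq:rec}
t_{j-1}=\tfrac12(z_{j-1}-z_j)^2+W(z_j)/g+kt_j .
\end{equation}
Let $A(u)$ be the infimum of $t_0$ over sequences with $z_0=u$, and let $B=kA+W/g$. Extending $z$ by zero to the left gives
\[
0\le\E_{g,k}(z)=\tfrac g2z_0^2+W(z_0)+kg\,t_0 .
\]
Hence $A$ is finite and $A(0)=B(0)=0$. The sequence $(u,0,0,\ldots)$ gives $A(u)\le u^2/2$, so $B(u)\le Cu^2$. Taking the infimum in \eqref{eq:rec} with $j=1$, $z_0=u$ and $z_1=w$ gives \eqref{eq:cal}. In particular $A\le B$.

Since $t_j\ge A(z_j)$ and $k\ge1$, we have $W(z_j)/g+(k-1)t_j\ge B(z_j)-A(z_j)\ge0$. Therefore
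\begin{equation}\label{eq:mono}
t_{j-1}\ge\tfrac12(z_{j-1}-z_j)^2+t_j .
\end{equation}
As $t_j=0$ for large $j$, all $t_j$ are nonnegative.

The main step is the bound
\begin{equation}\label{eq:AJ}
A(u)\ge J(u)+cu^2 .
\end{equation}
Fix $z$ with $z_0=u$. As a function of a single entry $z_j$ with $j\ge1$, $t_0$ is $k^{j-1}\Phi_D(z_j)/g$ plus an affine function. So if $z_j$ is not a record, we can move it to an endpoint of its interval of non-records without increasing $t_0$. After finitely many such moves, each $z_j$ with $j\ge1$ is a record or equals $1$.

Choose $\epsilon\in(0,1)$ and $m>0$ with $F'\le-m$ on $[0,\epsilon]$. Every $w\in[0,\epsilon]$ is a record, with $J(w)=0$ and $W(w)\ge mw^2/2$. Let $n\ge1$ be the first index with $z_n\le\epsilon$, and put $y=\min(z_{n-1},\epsilon)$. Then $y\ge\epsilon u$. By \eqref{eq:mono} and Proposition \ref{prop:cell}(d),
\[
t_0\ge J(u)-J(z_{n-1})+t_{n-1}.
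\]
Either $y=z_{n-1}$ or $z_n\le y\le z_{n-1}$. In both cases $(z_{n-1}-z_n)^2\ge(z_{n-1}-y)^2+(y-z_n)^2$. So \eqref{eq:rec} and Proposition \ref{prop:cell}(d) give
\[
t_{n-1}\ge\tfrac12(z_{n-1}-y)^2+\tfrac12(y-z_n)^2+\frac m{2g}z_n^2\ge J(z_{n-1})+\frac{m\,y^2}{2(m+g)} .
\]
This proves \eqref{eq:AJ} with $c=m\epsilon^2/(2(m+g))$.

Finally, Proposition \ref{prop:cell}(c) gives $W_{p+q}\ge W_{g+q}\ge W-(q-kg)J$. Since $B\ge0$ and $kgA-gB+W=0$, the left side of \eqref{eq:coercive} is at least $(q-kg)(A-J)(v)$. Now apply \eqref{eq:AJ}.
\end{proof}

We can now describe the graph of $K$.

\begin{proposition}\label{prop:K}
For $k\ge1$, the pair $(g,k)$ is resistant if and only if $k\ge K(g)$. The function $K$ is continuous, and there is a $g_1\in(0,\infty)$ such that $K(g)>1$ exactly when $g>g_1$. With $M=\sup_{0<v\le1}F(v)/v$,
\begin{equation}\label{eq:bounds}
K(g)\le\min\Big\{\big(1+\sqrt{M/g}\big)^2,\ \frac3{2v_T}\Big\}.
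\end{equation}
\end{proposition}

\begin{proof}
The triangle inequality gives $\sum k^j(z_{j-1}-z_j)^2\ge(\sqrt k-1)^2\sum k^jz_j^2$. Since $W_D(v)\ge-Mv^2/2$, the first bound in \eqref{eq:bounds} follows. For finitely supported $z$, $\E_{g,k}(z)$ is continuous in $(g,k)$, so the resistant pairs form a closed subset of $(0,\infty)\times[1,\infty)$. By Proposition \ref{prop:cal}, raising $k$ preserves resistance. This proves the first claim, and shows that $K$ is lower semicontinuous.

Let $k>K(g)$, and take the calibration that Proposition \ref{prop:cal}(b) gives at $(g,K(g))$. Then $kgA-gB+W_{g(k+1)}\ge cg(k-K(g))v^2$. Replacing $g$ by $g'$, with the same $A$ and $B$, changes the left side by $O(|g-g'|v^2)$. So $(g',k)$ is resistant for $g'$ near $g$, and $K$ is upper semicontinuous.

Sequences with a long constant stretch show that $(g,1)$ is resistant exactly when $W_{2g}\ge0$ on $[0,1]$. This condition is closed and survives lowering $g$. By \eqref{eq:Wprime}, it holds if $2g\le-F(v_T/2)$, since then $W_{2g}'\ge0$. It fails if $2g\ge\max F'$, since then $W_{2g}(1)=-\int_0^1F$. This gives $g_1$.

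For the second bound, we check \eqref{eq:quad} with $k=3/(2v_T)$ and $\beta=g/2$. We have $\Hb_D(u)\ge D\min(u,v_T)$ and $\max_{0\le v\le1}(vw-v^2/(2k))=\int_0^w\min(ku,1)\,du$. It therefore suffices that
\[
\int_0^w\big[(k+1)\min(u,v_T)-u-\min(ku,1)\big]du\ge0\qquad(0\le w\le1).
\]
The integrand is nonnegative on $[0,v_T]$ and decreasing on $[v_T,1]$, so only $w=1$ needs checking. There the integral is $\frac7{12}v_T-\frac12v_T^2>0$.
\end{proof}

The first bound in \eqref{eq:bounds} corresponds to the condition for retreat on a regular tree in \cite[Theorem 2.5]{HJSS}.

\subsection{Above the curve, every network blocks}

The energy built from $W_D$ need not decrease along all solutions. It does decrease along rising solutions, apart from a bounded contribution from the trigger.

\begin{proposition}\label{prop:block}
If $k>K(g)$, then in every network of type $(g,k)$,
\begin{equation}\label{eq:block}
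\sum_{x\notin S}(v_x^\infty)^2\le\frac{g_S}{c\,g\,(k-K(g))},
\end{equation}
with $c$ as in Proposition \ref{prop:cal}.
\end{proposition}

\begin{proof}
Let $\Lambda$ be a finite set of non-trigger cells. Solve \eqref{eq:net} on $\Lambda$, holding $S$ at $1$ and all remaining cells at $0$. Call the solution $u_x(t)$, $x\in\Lambda$; it is nondecreasing in $t$. For notation, put $u_x=0$ for all $x\notin\Lambda$, \emph{including} trigger cells. Let $e_x$ be the conductance between $x$ and $S$. The input to $x\in\Lambda$ is
\[
I_x=e_x+\sum_y(g_{xy}+g_{yx})u_y,
\]
which is also nondecreasing. Define
\[
E(u)=\sum_{x,y}\frac{g_{xy}}2(u_x-u_y)^2+\sum_{x\in\Lambda}W_{D_x}(u_x).
\]
Along the solution, Proposition \ref{prop:cell}(a) gives
\[
\frac{\partial E}{\partial u_x}=\Hb_{D_x}(u_x)-I_x+e_x\le e_x .
\]
Since $du_x/dt\ge0$ and $E(0)=0$, we obtain
\begin{equation}\label{eq:upper}
E(u(t))\le\sum_{x\in\Lambda}e_xu_x(t)\le g_S .
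\end{equation}

Now take the calibration at $(g,K(g))$. Apply \eqref{eq:cal} to each junction, then \eqref{eq:coercive} to each cell:
\[
E(u)\ge\sum_{x\in\Lambda}\big(q_xA-p_xB+W_{D_x}\big)(u_x)\ge c\,g\,(k-K(g))\sum_{x\in\Lambda}u_x^2 .
\]
As $\Lambda$ exhausts the non-trigger cells, the $u_x(t)$ increase to a solution of \eqref{eq:net}, which is $v_x(t)$ by uniqueness. Letting $t\to\infty$ gives \eqref{eq:block}.
\end{proof}

\subsection{Below the curve, some network conducts}

In a regular tree, a whole layer has to fire at once. We will build a network in which cells can fire in succession. Roughly, cell number $x$ is joined to several cells with numbers spread around $kx$. Its downstream neighbors then also receive input from cells that fired slightly earlier, and so they draw less current from it.

\begin{proposition}\label{prop:build}
If $1<k<K(g)$, there is an ordered network of exact type $(g,k)$, with a bounded number of junctions per cell, in which propagation is complete.
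\end{proposition}

\begin{proof}
Let $D=g(k+1)$, and fix a finitely supported $z$ with $\E_{g,k}(z)<0$.

\emph{Step 1: a continuum of cells.} For functions on $(0,\infty)$ and $0<\delta<k-1$, define
\[
T_\rho\phi(s)=g\,\phi(s/\rho)+g\rho\,\phi(\rho s),\qquad T=\frac1{2\delta}\int_{k-\delta}^{k+\delta}T_\rho\,d\rho .
\]
These operators are symmetric on $L^2(0,\infty)$, preserve order, and commute with dilations. They map nonincreasing functions to nonincreasing functions, and $T1=D$. For $\eta>0$, let
\[
\mathcal J(\phi)=\int_0^\infty\Big[\Phi_D(\phi)+\eta\phi-\frac12\phi\,T\phi\Big]ds .
\]
Let $\phi_0=z_j$ on $[k^j,k^{j+1})$. It is supported in a compact interval $\Omega\subset(0,\infty)$. As $\delta,\eta\to0$,
\[
\mathcal J(\phi_0)\to\int_0^\infty\big[\Phi_D(\phi_0(s))-g\phi_0(s)\phi_0(s/k)\big]ds=(k-1)\,\E_{g,k}(z)<0 .
\]
Fix $\delta,\eta>0$ with $\mathcal J(\phi_0)<0$.

We minimize $\mathcal J$ over measurable functions with values in $[0,1]$ that vanish outside $\Omega$. This set is weakly compact in $L^2(\Omega)$. The operator $T$ has a bounded integral kernel on $\Omega\times\Omega$, so the quadratic term is weakly continuous. The other terms are convex and continuous, hence weakly lower semicontinuous. So there is a minimizer $\phi$, and it is not zero almost everywhere.

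Compare $\phi$ with $(1-t1_Y)\phi$ for measurable sets $Y$, and let $t\downarrow0$. This gives
\begin{equation}\label{eq:EL}
T\phi\ge\Hb_D(\phi)+\eta\qquad\text{where }\phi>0,
\end{equation}
outside a null set. We set $\phi=0$ on that null set, which does not change $T\phi$.

\emph{Step 2: a monotone profile.} Let $\psi(s)=\sup_{t\ge s}\phi(t)$. This function is nonincreasing, equals a constant $\psi_0>0$ for small $s$, and vanishes for large $s$. If $t\ge s$ and $\phi(t)>0$, then \eqref{eq:EL} gives
\[
T\psi(s)\ge T\psi(t)\ge T\phi(t)\ge\Hb_D(\phi(t))+\eta .
\]
Taking the supremum over $t$ shows that $\psi$ satisfies \eqref{eq:EL} too. For small $s$ this yields $D\psi_0\ge H_D(\psi_0)+\eta$. Thus $F(\psi_0)>0$, and $\psi_0>v_T$.

The function $T\psi$ is continuous, and constant near $0$ and near $\infty$. It is therefore uniformly continuous in $\log s$. Choose $\tau>1$ with $T\psi(\tau^2s)\ge T\psi(s)-\eta/3$ for all $s$.

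Divide $[k-\delta,k+\delta]$ into $n$ equal intervals with midpoints $\rho_1<\dots<\rho_n$, and let $\widetilde T=\frac1n\sum_iT_{\rho_i}$. Since $\psi$ is monotone, the total variation of $\rho\mapsto T_\rho\psi(s)$ on $[k-\delta,k+\delta]$ is bounded uniformly in $s$. So we can fix $n$ with $|\widetilde T\psi-T\psi|\le\eta/3$ everywhere. Then
\begin{equation}\label{eq:sub}
\widetilde T\psi(\tau^2s)>\Hb_D(\psi(s))\qquad\text{whenever }\psi(s)>0 .
\end{equation}

\emph{Step 3: the network.} Choose an integer $N\ge1$ with $1+1/N\le\min(\tau,\rho_1)$. The cells are $1,2,\ldots$, and $S=\{1,\ldots,N\}$. With $U_x=(x-1,x]$, and $|\cdot|$ denoting length, put
\[
g_{xy}=\frac gn\sum_{i=1}^n|\rho_iU_x\cap U_y| ,
\]
omitting the pairs with $x,y\in S$. The intervals $\rho_iU_x$ partition $(0,\infty)$ for each $i$, and the $\rho_i$ have mean $k$. So $p_x=g$ and $q_x=kg$ for $x>N$. Each cell has at most $n(k+\delta+4)$ junctions. If $x>N$ and $g_{xy}>0$, then $y>\rho_1(x-1)\ge x$. Hence the network is ordered.

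Let $V(s)=v_x^\infty$ for $s\in U_x$. A change of variables turns the equilibrium equations into
\begin{equation}\label{eq:equil}
H_D(v_x^\infty)=\int_{U_x}\widetilde TV(t)\,dt\qquad(x>N).
\end{equation}

\emph{Step 4: advancing the profile.} For small $\lambda>0$,
\begin{equation}\label{eq:slide}
V(s)\ge\psi(s/\lambda)\qquad\text{for all }s>0,
\end{equation}
because $V=1$ on $(0,N]$ and $\psi$ vanishes for large arguments. We claim that if \eqref{eq:slide} holds for $\lambda$, it holds for $\tau\lambda$. We need only consider $s\in U_x$ with $x>N$ and $w=\psi(s/(\tau\lambda))>0$. Every $t\in U_x$ satisfies $t\le\tau s$. So \eqref{eq:equil}, \eqref{eq:slide} and \eqref{eq:sub} give
\[
H_D(v_x^\infty)\ge\int_{U_x}(\widetilde T\psi)(t/\lambda)\,dt\ge(\widetilde T\psi)(\tau s/\lambda)>\Hb_D(w).
\]
By the definition of $\Hb_D$, this forces $v_x^\infty>w$, which proves the claim.

Iterating, we find that $\nu=\inf_{x>N}v_x^\infty\ge\psi_0>v_T$. Every non-trigger cell then has limiting input at least $D\nu$, so $H_D(v_x^\infty)\ge D\nu$. By continuity $H_D(\nu)\ge D\nu$, that is, $F(\nu)\le0$. Hence $\nu=1$.
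\end{proof}

\subsection{The region of persistent propagation}

Propositions \ref{prop:K}, \ref{prop:block} and \ref{prop:build} together prove our main result.

\begin{theorem}\label{thm:main}
Let $F$ satisfy \eqref{eq:F}, and let $g>0$ and $k>1$.
\begin{itemize}
\item[(a)] If $k>K(g)$, no network of type $(g,k)$ has persistent propagation. The number of non-trigger cells that fire is at most $C'g_S/(k-K(g))$, where $C'$ depends only on $F$ and $g$.
\item[(b)] If $k<K(g)$, there is an ordered network of exact type $(g,k)$, with finitely many trigger cells and a bounded number of junctions per cell, in which every voltage tends to $1$.
\end{itemize}
The function $K$ is continuous. It equals $1$ for $g\le g_1$, exceeds $1$ for $g>g_1$, and tends to $1$ as $g\to\infty$. It therefore attains its maximum at a finite conductance. That maximum is at most $3/(2v_T)$.
\end{theorem}

So for a given $k>1$, junctions that are too weak or too strong block propagation however the cells are wired. The same curve also governs networks with no preferred direction.

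\begin{corollary}\label{cor:iso}
Let $g>0$ and $k>1$. Consider the networks in which $D_x\le g(k+1)$ for all $x\notin S$, and every finite set $X$ of non-trigger cells is joined to its complement by total conductance at least $g(k-1)|X|$. If $k>K(g)$, all of them satisfy \eqref{eq:block}. If $k<K(g)$, one of them has complete propagation.
\end{corollary}

\begin{proof}
The conductance between $X$ and its complement is at least $\sum_{x\in X}(q_x-p_x)$. So the network of Proposition \ref{prop:build} belongs to this class.

Let $k>K(g)$ and $D=g(k+1)$. The proof of \eqref{eq:upper} is unchanged. Take the calibration at $(g,K(g))$, and put $\Psi=(A+B)/2\ge0$ and $\chi=(B-A)/2\ge0$. Using \eqref{eq:cal} in both orders,
\[
\tfrac12(u-w)^2\ge|\Psi(u)-\Psi(w)|-\chi(u)-\chi(w).
\]
Apply the hypothesis to $X=\{x:\Psi(u_x)>t\}$ and integrate over $t>0$. This gives
\[
\sum_{x,y}g_{xy}|\Psi(u_x)-\Psi(u_y)|\ge g(k-1)\sum_x\Psi(u_x).
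\]
Since $D_x\le D$ and $W_{D_x}\ge W_D$, we conclude that
\[
E(u)\ge\sum_{x\in\Lambda}\big(g(k-1)\Psi-D\chi+W_D\big)(u_x)=\sum_{x\in\Lambda}(kgA-gB+W_D)(u_x).
\]
Now use \eqref{eq:coercive}, and finish as in Proposition \ref{prop:block}.
\end{proof}

\section{Comparison with trees}

From now on, $F$ is the cubic \eqref{eq:cubic}.

\subsection{The tangency condition}

For $0\le kg\le(1-v_T)^2/4$, let $v_-\le v_+$ be the positive solutions of $F(v)=kgv$. The condition for propagation in \cite[Theorem 3.1]{MKB} is that these solutions exist and that, in our notation, $H_D\le gv_+$ on $[0,v_+]$. Since
\begin{equation}\label{eq:factor}
H_D(v)-gv_+=(v-v_+)\big(g-v(v_--v)\big),
\end{equation}
the inequality means $v_-\le2\sqrt g$. Also $kg=(v_--v_T)(1-v_-)$. So for $g\ge v_T^2/4$,
\[
k_{\rm prop}(g)=\frac{(s-v_T)(1-s)}g,\qquad s=\min\Big(2\sqrt g,\ \frac{1+v_T}2\Big).
\]
The maximum is $(1-v_T)^2/v_T$, a value that also appears, in other notation, in \cite[Section 2.3]{HJSS}.

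We call a network \emph{layered} if its cells are divided into finite sets $L_0,L_1,\ldots$, with each junction directed from some $L_n$ to $L_{n+1}$. Every tree directed away from its root is layered, whatever its branching and conductances.

\begin{proposition}\label{prop:tree}
Let $F$ be the cubic \eqref{eq:cubic}.
\begin{itemize}
\item[(a)] If $1<k<k_{\rm prop}(g)$, propagation is complete in every ordered network of exact type $(g,k)$.
\item[(b)] If $k_{\rm prop}(g)>1$, then $K(g)>k_{\rm prop}(g)$.
\item[(c)] If $k\ge1/v_T$, no layered network of type $(g,k)$ has persistent propagation.
\end{itemize}
\end{proposition}

\begin{proof}
In (a) we have $v_-<2\sqrt g$, so $H_D<gv_+$ on $[0,v_+)$ by \eqref{eq:factor}. If all upstream neighbors of $x\notin S$ have limiting voltage at least $v_+$, then $H_D(v_x^\infty)\ge gv_+$, and so $v_x^\infty\ge v_+$. By induction this holds for every cell. Since $v_+>v_T$, the last paragraph of the proof of Proposition \ref{prop:build} applies.

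For (b), let $k=k_{\rm prop}(g)$, and take $z_j=v_+$ for $j\le0$ and $z_j=0$ for $j>0$. Then
\[
\E_{g,k}(z)=\frac k{k-1}\int_0^{v_+}\big(\Hb_D(v)-gv_+\big)\,dv .
\]
The integrand is nonpositive, and negative near $0$. So $(g,k)$ is not resistant.

For (c), choose $n_0$ with $S\subset L_0\cup\dots\cup L_{n_0}$, and assign the value $w=k^{n_0-n}$ to $L_n$ for $n\ge n_0$. If $x\in L_n$ with $n>n_0$, then $w\le v_T$ and
\[
F(w)+p_x(k-1)w-q_x(1-1/k)w\le0 .
\]
These values form a supersolution, so no cell beyond $L_{n_0}$ fires.
\end{proof}

\subsection{Weak and intermediate coupling}

The largest slope of $F$ is $F'(v_i)=(1-v_T+v_T^2)/3$, at $v_i=(1+v_T)/3$. For $D<F'(v_i)$, define $\omega>0$ by $3\omega^2=F'(v_i)-D$. Then
\[
H_D(v)-H_D(v_i-\omega)=(v-v_i+\omega)^2(v-v_i-2\omega).
\]
The non-records are the voltages strictly between $v_i-\omega$ and $v_i+2\omega$. Integrating gives
\begin{equation}\label{eq:Wcubic}
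W_D(v)=-\int_0^vF+
\begin{cases}
0,&v\le v_i-\omega,\\[2pt]
\frac34\big(F'(v_i)-D\big)^2,&v\ge v_i+2\omega .
\end{cases}
\end{equation}
Thus raising $g$ has two opposite effects on \eqref{eq:E}. It increases the cost of voltage differences between neighbors, and it lowers the extra cost in \eqref{eq:Wcubic} of jumping across the non-records.

Formula \eqref{eq:Wcubic} also determines $g_1$. An interior local minimum of $W_D$ must be a record, since $W_D''=-D$ at non-records. It is then a zero of $F$, so it is $v_T$, where $W_D>0$. Hence $W_D\ge0$ on $[0,1]$ exactly when $W_D(1)\ge0$. Next, $H_D(v)-H_D(1)=(v-1)(D-v(v_T-v))$, so $1$ is a record when $D\ge v_T^2/4$. For such $D<F'(v_i)$, we have $W_D(1)=\frac34(F'(v_i)-D)^2-\frac1{12}(1-2v_T)$. This changes sign within that range, at
\begin{equation}\label{eq:g1}
D=2g_1=\tfrac13\Big(1-v_T+v_T^2-\sqrt{1-2v_T}\Big)\ge\tfrac13v_T^2 .
\end{equation}
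The same expression bounds the pinning region for nonlocal fronts on the line \cite[Lemma 2.2]{AFSS}.

As an example, take $v_T=0.15$, the value used in the figures of \cite{MKB}. Then $k_{\rm prop}<4.82$ for all $g$, and layered networks fail for $k\ge20/3$. Let $g=1/55$ and $k=6.7$, so that $D=0.14$. The non-records run from about $0.159$ to about $0.832$. Take $z_j=1$ for $j\le-2$, $z_j=0$ for $j\ge3$, and
\[
(z_{-1},z_0,z_1,z_2)=(0.98,\ 0.845,\ 0.077,\ 0.005).
\]
We evaluate the second sum in \eqref{eq:E} using \eqref{eq:Wcubic}. In units of $10^{-4}$, rounded to two decimals, the terms with $j\le-2$ add up to $2.76$, and the next four terms are $12.39$, $17.14$, $-32.80$ and $-1.54$. The total is negative. So $K(1/55)>6.7$, and some network conducts at a value of $k$ for which no layered network does.

\subsection{Strong coupling}

\begin{proposition}\label{prop:strong}
For the cubic \eqref{eq:cubic},
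\[
(1-2v_T)\frac{\sqrt{8g}-1}{4g}\le K(g)-1\le(1-2v_T)\frac{\sqrt{8g+1}+1}{4g},
\]
where the upper bound holds for all $g>0$, and the lower bound for $g\ge1/2$.
\end{proposition}

\begin{proof}
Let $P(v)=v^2/2-v^3/3$. On $[0,1]$ we have $P\ge0$, $|P''|\le1$ and
\[
-\int_0^vF=\tfrac14P'(v)^2-\big(\tfrac12-v_T\big)P(v).
\]
Let $\lambda=2/(1+\sqrt{1+8g})$, so that $1-\lambda=2g\lambda^2$. Taylor's theorem gives
\[
\lambda P(u)-\tfrac12(u-w)^2\le\lambda P(w)+\lambda P'(w)(u-w)-\frac{1-\lambda}2(u-w)^2\le\lambda P(w)+\frac{P'(w)^2}{4g}.
\]
So $A=\lambda P$ and $B=\lambda P+(P')^2/(4g)$ form a calibration. It satisfies
\[
kgA-gB+W_D\ge\big[(k-1)g\lambda-\tfrac12+v_T\big]P,
\]
and Proposition \ref{prop:cal}(a) gives the upper bound.

Now let $g\ge1/2$, $\mu=1/\sqrt{2g}\le1$, and $1<k<1+(1-2v_T)(\mu-\mu^2/2)$. The map $v\mapsto v+\mu P'(v)$ is an increasing bijection of $[0,1]$. Define $z$ by $z_0=1/2$ and $z_{j-1}=z_j+\mu P'(z_j)$ for all $j\in\mathbb Z$. As $j\to\infty$, $z_{j-1}/z_j\to1+\mu>k$, so $Z=\sum k^jP'(z_j)^2\le\sum k^jz_j^2<\infty$. By Taylor's theorem,
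\[
(k-1)\sum k^jP(z_j)=\sum k^j\big(P(z_{j-1})-P(z_j)\big)\ge(\mu-\mu^2/2)Z .
\]
Since $D>1>\max F'$, we have $W_D=-\int F$. Therefore $\E_{g,k}(z)=\frac12Z-(\frac12-v_T)\sum k^jP(z_j)<0$.
\end{proof}

Thus $K(g)=1+(1-2v_T)/\sqrt{2g}+O(1/g)$. To leading order, this agrees with the reversal curve of the collapsed regular tree found in \cite{HJ}.

\subsection{Low threshold}

When $v_T$ is small, the wiring matters at leading order. Let
\[
\sigma(r)=\frac{3r^2(1+r)}{(1-r)(1+2r)},\qquad\Gamma(r)=\frac{1-r^2}{(2-\sigma(r))^2},\qquad0\le r<r_0,
\]
where $r_0\in(0,1)$ solves $\sigma(r_0)=2$. We check in the appendix that $\sigma$ is increasing and that $\Gamma$ increases from $1/4$ to $\infty$. Define
\[
\kappa(\gamma)=0\quad(0<\gamma\le1/4),\qquad\kappa(\Gamma(r))=\frac{\sigma(r)(2-\sigma(r))}{1-r^2}.
\]

\begin{theorem}\label{thm:low}
For the cubic \eqref{eq:cubic}, $v_TK(\gamma v_T^2)\to\kappa(\gamma)$ as $v_T\to0$, uniformly in $\gamma>0$. The function $\kappa$ has the unique maximizer $\gamma_*=\Gamma(r_*)$, where $r_*$ is the positive root of
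\[
13r^4+14r^3+6r^2-4r-2=0 .
\]
Consequently $\max_gK(g)\sim\kappa(\gamma_*)/v_T$, and every maximizing conductance is asymptotic to $\gamma_*v_T^2$.
\end{theorem}

The proof is in the appendix. Numerically, $\gamma_*\approx0.938$ and $\kappa(\gamma_*)\approx1.313$. Taking $r=1/2$ gives the exact bound $\kappa(\gamma_*)\ge21/16$. By Proposition \ref{prop:tree}(c), the corresponding constant for layered networks cannot exceed $1$.

\section{Discussion}

For bistable cells and $k>1$, we found the boundary of the set of pairs $(g,k)$ for which some network propagates firing. The existence of a best intermediate conductance does not depend on the tree geometry, on equal junctions, or on holding downstream cells at rest. The amount of branching that can be tolerated does depend on the geometry. For the cubic current with low threshold, suitable networks with shared downstream neighbors exceed the limit for rooted trees by a fixed factor.

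The two halves of Theorem \ref{thm:main} have different uses. The first rules out propagation in a given network from two sums per cell, with no knowledge of the wiring. The second shows that this test cannot be improved, except possibly on the curve itself. It does not say that a given network below the curve conducts. In our construction, the number of trigger cells and the number of junctions per cell depend on $(g,k)$, and may be large near the curve.

Some questions remain. We have not settled the case $k=K(g)$. We have shown that the maximizing conductances concentrate at one point as $v_T\to0$, but not that the maximizer is unique for fixed $v_T$. Finally, as in the analysis of \cite{MKB}, our cells do not recover. With recovery currents, voltages no longer rise monotonically, and the time a cell takes to fire would have to enter the criterion.

\section*{Appendix. Proof of Theorem \ref{thm:low}.}
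\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $a=v_T$. We let $a\to0$ along a sequence, with $g=\gamma_aa^2$. Suppose first that $\gamma_a\to\gamma\in(0,\infty)$. Fix $\theta>0$, and put $k=\theta a/g$ and $b=(1+\theta)/2$. We will decide whether $(g,k)$ is resistant for small $a$. We have
\[
H_D(v)=(2ba+g)v-(1+a)v^2+v^3 .
\]

Let $h(u)=2bu-u^2$ for $0\le u\le b$ and $h(u)=b^2$ for $u\ge b$, and let $f(u)=\int_0^uh$. On $[0,b]$, $H_D(au)/a^2$ converges uniformly to $h(u)$, and it is at least $h(u)-au^2\ge(1-a)h(u)$. Taking running maxima and integrating,
\begin{equation}\label{eq:Philim}
\frac{\Phi_D(au)}{a^3}\to f(u)\quad(0\le u\le b),\qquad\frac{\Phi_D(au)}{a^3}\ge(1-a)f(u)\quad(0\le u\le1/a).
\end{equation}
For $0\le t\le b^2$, let
\[
R(t)=\max_{u\ge0}\big(tu-f(u)\big)=\int_0^t\Big(b-\sqrt{b^2-s}\Big)ds .
\]
The maximum is attained in $[0,b]$. The integrand is convex and vanishes at $0$, so $R(tv)\le v^2R(t)$ for $v\in[0,1]$. When $\gamma<b^2$, put
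\[
Q=\gamma+\theta R(\gamma)/\gamma-b^2 .
\]

\medskip
\emph{Case 1: $\gamma\ge b^2$, or $\gamma<b^2$ and $Q>0$.} There is a $u\in(0,b]$ for which
\begin{equation}\label{eq:neg}
b^2y-\gamma y^2+\frac\theta\gamma\big(f(u)-\gamma yu\big)
\end{equation}
is negative at $y=1$. If $\gamma\ge b^2$, any small $u$ will do; otherwise take the maximizer defining $R(\gamma)$. Fix $y\in(0,1)$ so close to $1$ that \eqref{eq:neg} is still negative.

We have $H_D(v)\le(2ba+g)v-(1-v)v^2$. For $v\le\sqrt a$, this is at most $(2ba+g)^2/(4(1-\sqrt a))=(b^2+o(1))a^2$. For $\sqrt a\le v\le y$, it is negative once $a$ is small. Hence $\Phi_D(y)\le(b^2y+o(1))a^2$.

Take $z_j=y$ for $j\le0$, $z_1=au$, and $z_j=0$ for $j\ge2$. Then
\[
\E_{g,k}(z)=\frac k{k-1}\big(\Phi_D(y)-gy^2\big)+k\big(\Phi_D(au)-gyau\big).
\]
Since $ka\to\theta/\gamma$, \eqref{eq:Philim} shows that $\limsup\E_{g,k}(z)/a^2$ is at most \eqref{eq:neg}. So $K(g)>k$ for small $a$.

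\medskip
\emph{Case 2: $\gamma<b^2$ and $Q<0$.} Choose $\gamma'\in(\gamma,b^2)$ and $d$ with $\gamma+\theta R(\gamma')/\gamma<d<b^2$. We verify \eqref{eq:quad} with $\beta=ka^3R(\gamma')$. Put $w=au$ and $\beta_a=\beta/a^2$, so that $\beta_a\to\theta R(\gamma')/\gamma$. By \eqref{eq:Philim}, it suffices to show
\begin{equation}\label{eq:need}
\gamma_avu+\beta_awu\le(1-a)f(u)+R(\gamma')v^2\qquad(v,w\in[0,1]).
\end{equation}
Choose $u_0$ with $f(u)\ge du$ for $u\ge u_0$. For such $u$ and small $a$, the left side is at most $(\gamma_a+\beta_a)u\le(1-a)du$, so \eqref{eq:need} holds. For $u\le u_0$, use
\[
\gamma'vu\le f(u)+R(\gamma'v)\le f(u)+R(\gamma')v^2 .
\]
Here $\beta_awu=\beta_aau^2=O(a)f(u)$, because $u^2/f(u)$ is bounded on $(0,u_0]$. Since $\gamma_a/\gamma'\to\gamma/\gamma'<1$, \eqref{eq:need} again holds for small $a$. So $K(g)\le k$ for small $a$.

\medskip
\emph{The dividing curve.} For $\gamma<b^2$, write $\gamma=b^2(1-r^2)$ with $0<r<1$. Then $R(\gamma)=\frac13b^3(1-r)^2(1+2r)$, and $Q$ has the sign of $\theta/b-\sigma(r)$. On $(0,1)$,
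\[
\frac{\sigma'}\sigma=\frac2r+\frac2{1-r^2}-\frac2{1+2r}\ge\frac2r ,
\]
so $\sigma$ increases from $0$ to $\infty$. On $(0,r_0)$,
\[
\frac{\Gamma'}\Gamma=\frac{2\sigma'}{2-\sigma}-\frac{2r}{1-r^2}\ge\frac{2\sigma}r-\frac{2r}{1-r^2}>0 ,
\]
so $\Gamma$ increases from $1/4$ to $\infty$.

Let $r_\theta$ solve $\sigma(r_\theta)=\theta/b=2-1/b$. It increases from $0$ to $r_0$ as $\theta$ runs through $(0,\infty)$, and
\[
b=\frac1{2-\sigma(r_\theta)},\qquad\theta=\frac{\sigma(r_\theta)}{2-\sigma(r_\theta)}=\Gamma(r_\theta)\,\kappa(\Gamma(r_\theta)).
\]
Case 1 is therefore the case $\gamma>\Gamma(r_\theta)$, or equivalently $\theta<\gamma\kappa(\gamma)$. Case 2 is the case $\theta>\gamma\kappa(\gamma)$. It follows that $gK(g)/a\to\gamma\kappa(\gamma)$, and so $aK(g)\to\kappa(\gamma)$.

\medskip
\emph{Uniformity.} The function $\kappa$ is continuous and tends to $0$ at both ends of $(0,\infty)$. It remains to show that $aK(g)\to0$ when $\gamma_a\to0$ or $\gamma_a\to\infty$. In the first case, $K(g)=1$ eventually, by \eqref{eq:g1}. The second case follows from the bound
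\[
K(g)\le\max\big(6,\sqrt{32/g}\big),
\]
which we now prove for all $v_T<1/2$. For $g\ge1/8$, Proposition \ref{prop:strong} gives $K(g)\le3+2\sqrt2<6$.

For $g\le1/8$, let $D=\sqrt{32g}\le2$, $k=D/g-1$ and $\beta=2g=D^2/16$. Since $F(v)\le v^2$, we have $\Hb_D(w)\ge\frac D2\min(w,D/2)$. Hence $\Phi_D(w)\ge2\xi(w)$, where $\xi(w)=\frac D8w\min(w,D/2)$. For $w\in[0,1]$ we have $\beta w^2\le\xi(w)$. If $w\ge D/2$, then $gvw\le2gw=\xi(w)$. If $w\le D/2$, then
\[
gvw\le\frac D8w^2+\frac{2g^2}Dv^2\le\xi(w)+\frac{\beta v^2}k .
\]
So \eqref{eq:quad} holds, and $K(g)\le k<\sqrt{32/g}$.

\medskip
\emph{The maximum.} Explicitly,
\[
\kappa(\Gamma(r))=\frac{3r^2(2+2r-7r^2-3r^3)}{(1-r)^3(1+2r)^2}.
\]
This is positive on $(0,r_0)$ and tends to $0$ at both ends. Its logarithmic derivative is
\[
\frac{2\,(2+4r-6r^2-14r^3-13r^4)}{r(1-r)(1+2r)(2+2r-7r^2-3r^3)} .
\]
By Descartes' rule of signs, the numerator has exactly one positive root $r_*$, which must therefore be the unique maximizer. The statements about $\max K$ and the maximizing conductances follow from uniform convergence. \qed

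\end{document}
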